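# How Many Clusters Does a Game Tree Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that groups its opponents and plays one response per group loses nothing once each group shares a best response. An extensive-form game has exponentially many responses, so this could require very many groups even when the opponents differ in only a few traits. We show that it does not. If the agent has $n$ sequences and the opponents' strategies span $d\le n$ dimensions, then $(6n/d)^{3.33d}$ clusters suffice, whatever the depth of the game, its payoffs, or the number of opponents. Some games need $\lfloor (n-1)/d\rfloor^d$. For fixed $d$ the necessary responses can be listed in polynomial time, which gives a $(1-1/e)$-approximation for nonnegative utilities and any number of clusters. We also prove polynomial bounds when behaviour depends nonlinearly on the traits, and show that one such trait can force $\Omega(n^{1.58})$ clusters. The upper bounds hold for all max-plus formulas, for which earlier general methods give quasi-polynomial bounds.

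## 1 Introduction

An agent that models other agents in order to earn utility should distinguish between them only when they call for different responses. Bard, Nicholas, Szepesvári, and Bowling (2015) apply this principle to strategies in extensive-form games. Their greedy algorithm merges clusters using a best-response oracle. With $m$ opponents and nonnegative utilities, it retains a $1/\sqrt m$ fraction of the optimal utility.

Their experiments contain a contrast. In Kuhn poker the opponent has two parameters, and six clusters remove all loss. In Leduc hold'em the loss has a long tail, which they suggest might disappear for populations that occupy few best response regions. This raises a question: *if the opponents have few parameters, as in Kuhn poker, but the game is large, how long can the tail be?*

To see the difficulty, suppose the opponents have two parameters, and our agent faces one of $n$ unrelated yes-or-no decisions. Each decision cuts the parameter plane along a line, so only $O(n^2)$ of the $2^n$ responses are needed. Now let decisions follow one another. The boundary for an early decision bends wherever the best continuation changes, and two bent boundaries can cross many times. Each crossing may bend the boundary of a still earlier decision. The obvious bound on the number of regions therefore grows by a power with every round of play.

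In this paper, we show that the true number is polynomial for any fixed number of parameters. When the parameters enter linearly, we determine its logarithm up to a constant factor: it is $\Theta(d\log(n/d))$ for all $n>2d$. To our knowledge, no polynomial bound was known even for two parameters. We then treat parameters that govern several decisions in the same play, for which the best response regions need not be convex or connected.

## 2 Background

We first define the quantity of interest and then review related bounds.

### 2.1 Segmentation Problems

A segmentation problem (Kleinberg, Papadimitriou, and Raghavan 2004) has a set $E$ of $m$ entities, a set $R$ of responses, and a utility $u:E\times R\to\mathbb R$. A cluster $C\subseteq E$ is worth $u(C)=\max_{r}\sum_{e\in C}u(e,r)$, and a partition is worth the sum over its clusters. Let $u_k^*$ be the best value of a partition into $k$ clusters. The **loss** of a partition is the amount by which it falls short of $u_m^*$. Let $\kappa(E)$ be the least number of clusters in a partition with zero loss.

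The **greedy algorithm** of Bard *et al.* starts from singletons and repeatedly makes the merge that increases the loss least.

### 2.2 Extensive-form Games

We consider finite two-player games with perfect recall. The entities are opponent strategies, and the responses are our agent's strategies. A **sequence** of a player is either the empty sequence or a pair consisting of one of their information sets and an action there. The **sequence form** of a strategy records, for each sequence, the product of the player's action probabilities along it (Koller, Megiddo, and von Stengel 1994). Expected utility is linear in the opponent's sequence form.

A **$(d,h)$-family** is a set of opponent strategies, indexed by $\theta$ in a subset of $\mathbb R^d$, whose sequence-form coordinates are polynomials in $\theta$ of degree at most $h$. Throughout, $d,h\ge1$. Any population of affine dimension $d$ lies in a $(d,1)$-family. Mixtures of $d+1$ archetypes are an example. If instead the action probabilities are affine in $\theta$, and the opponent acts at most $h$ times per play, we obtain a $(d,h)$-family.

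Let $K(n,d,h)$ be the largest $\kappa(E)$ over all games in which our agent has at most $n$ sequences and all finite subsets $E$ of a $(d,h)$-family.

### 2.3 Parametric Optimization

Bounding $K$ amounts to counting the optimal solutions of a parametric problem. For one linear parameter, polynomial bounds are known for tree-like problems (Fernández-Baca and Slutzki 1994). The bound of Hrubeš and Yehudayoff (2021) for monotone formulas gives $K(n,1,1)=O(n)$. The tree matters: shortest paths in an $n$-vertex acyclic graph can change $n^{\Omega(\log n)}$ times (Carstensen 1983).

For several parameters, sharp bounds are known for a single sum of maxima, which corresponds to one round of decisions (Weibel 2012; Montúfar, Ren, and Zhang 2022). Other polynomial bounds require small integer slopes (Pachter and Sturmfels 2004) or few edge directions (Gritzmann and Sturmfels 1993). A game need have neither. A recent preprint on these two structures leaves open the effect of Minkowski sums and convex hulls when there are several parameters (arXiv:2612.23316).

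The best general bounds we know are quasi-polynomial. Chillara, Gajjar, and Raja (2026) obtain $n^{O(d\log n)}$ for shortest paths with $d$ linear parameters. The layer-by-layer count of Bartlett, Maiorov, and Meir (1998), applied after balancing the tree, gives $(nh)^{O(d\log n)}$. Our results remove the factor $\log n$ from these exponents for trees.

## 3 Exploiting Tree Structure

We express the value of a best response as a formula, and then relate the formula's pieces to clustering.

### 3.1 Response Formulas

A **formula** $F$ is a rooted binary tree whose internal nodes, or **gates**, are labelled $+$ or $\max$, and whose leaves are polynomials in $\theta\in\mathbb R^d$. Its **size** $|F|$ is its number of leaves. Distributing sums over maxima writes $F$ as the maximum of a finite set of polynomials, its **terms**. A **piece** is a polynomial that equals $F$ on a nonempty open set. The number $N(F)$ of pieces depends only on the function that $F$ computes.

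Distinct polynomials differ on a dense open set. Hence, whenever $F$ is the maximum of a finite set of polynomials, its pieces are exactly the members that strictly exceed all the others at some point. We call such a point a **witness** for the piece. By continuity, $F$ is the maximum of its pieces. It follows that

$$N(\max(F,F'))\le N(F)+N(F').\tag{1}$$

**Example: Extensive-form Games.** For each sequence $\tau$ of our agent, consider the terminal histories at which its last sequence is $\tau$. Let $g_\tau(\theta)$ be the sum of their payoffs, weighted by the probabilities contributed by chance and the opponent. Define

$$F_\tau=g_\tau+\sum_{I}\max_{a}F_{(I,a)},$$

where $I$ ranges over our agent's information sets that directly follow $\tau$. By perfect recall, $F_\emptyset$ has one leaf per sequence, and its terms are the utilities of the pure strategies. Assigning each opponent to a piece that is maximal at its parameters gives a partition with zero loss. Thus

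$$\kappa(E)\le N(F_\emptyset).\tag{2}$$

**Example: Networks and Polytopes.** The longest path length in a two-terminal series-parallel network is a formula with one leaf per edge. Likewise, take a polytope given by an expression in $n$ points, Minkowski sums, and convex hulls of unions. The optimum of a parametric linear objective over it is a formula of size $n$. Our upper bounds apply to both settings.

### 3.2 Listing the Responses

Suppose $E$ has affine dimension $d$, and parameterize its affine hull affinely by $\mathbb R^d$. The pieces of $F_\emptyset$ can be listed from the leaves upward, as in incremental pruning (Cassandra, Littman, and Zhang 1997).

**Algorithm 1.** At each gate:

1. Form the candidates. At a max gate, take the union of the children's pieces. At a sum gate, take their pairwise sums.
2. Remove duplicates, and use linear programming to keep the candidates that have a witness.
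3. Store with each remaining candidate the choices that produced it.

At the root we obtain a set $R'$ of $N(F_\emptyset)$ pure strategies. The average of any cluster lies in the affine hull of $E$, so *$R'$ contains a best response to every cluster*. For rational data, the running time is polynomial in the input length and the largest number of pieces of a subformula. We bound that number next.

## 4 Theoretical Results

Theorem 1 bounds the number of pieces when the leaves are affine. Theorem 2 shows that its exponent is optimal up to a constant factor. Write $\beta=\log_2 10<3.33$.

**Theorem 1.** *Let $d\le n$. A formula of size at most $n$ with affine leaves in $d$ variables has at most $(6n/d)^{\beta d}$ pieces. Consequently, $K(n,d,1)\le(6n/d)^{\beta d}$.*

The proof uses three lemmas. The main idea is to do induction on *sums of $d$ formulas*. Halving the formulas increases their number, but we can return to $d$ of them at a cost that does not depend on their size.

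The first lemma provides this return. It is a version of Weibel's (2012) bound for Minkowski sums, and we include a proof that needs no general position.

**Lemma 1.** *For formulas $F_1,\dots,F_t$ with affine leaves,*

$$N\Big(\sum_{i=1}^tF_i\Big)\le\sum_{S\subseteq\{1,\dots,t\},\ |S|\le d}N\Big(\sum_{i\in S}F_i\Big).$$

*Proof.* For each piece of the full sum, choose a witness at which every $F_i$ has a unique maximal term $p_i$. The piece is then $\sum_i p_i$. Let $\varepsilon>0$ be smaller than all the margins by which these terms win at the chosen points. For a term $p$ of $F_i$, define

$$X_i(p)=\{\theta: p(\theta)\ge q(\theta)+\varepsilon\text{ for every other term }q\text{ of }F_i\}.$$

For fixed $i$, these polyhedra are pairwise disjoint.

Fix a piece, and let $z$ be the point of least Euclidean norm in the nonempty polyhedron $\bigcap_iX_i(p_i)$. By the optimality conditions and Carathéodory's theorem for cones, $z$ is a nonnegative combination of the inward normals of at most $d$ tight constraints. Let $S$ index the formulas that supply these constraints. Then $z$ is also the unique point of least norm in $\bigcap_{i\in S}X_i(p_i)$.

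Label the piece by $(S,\sum_{i\in S}p_i)$. The second component equals $\sum_{i\in S}F_i$ near $z$, so it is a piece of that sum. It has only one decomposition into terms of the $F_i$, because any other choice of terms has a smaller sum at $z$. The label therefore determines $(p_i)_{i\in S}$, and hence $z$. By disjointness, $z$ determines every $p_i$. Distinct pieces thus have distinct labels. □

The second lemma is the classical decomposition used to balance formulas (Brent 1974). It holds for arbitrary leaves.

**Lemma 2.** *A formula $F$ of size $s\ge2$ computes the same function as*

$$\max\big(A,\ B+(F'\circ F'')\big),\qquad \circ\in\{+,\max\},$$

*where $A,B,F',F''$ are formulas built from leaves of $F$, each of size at most $s/2$, and $|B|+|F'|+|F''|\le s$. Here $A$ may be absent (equal to $-\infty$), and $B$ may be absent (equal to $0$).*

*Proof.* Take a lowest node with more than $s/2$ leaves in its subtree. It is a gate $F'\circ F''$ whose children have size at most $s/2$, and fewer than $s/2$ leaves lie outside it. Walk from this node to the root, starting with $A$ and $B$ absent. At a sum gate with other child $H$, replace $(A,B)$ by $(A+H,B+H)$. At a max gate, replace it by $(\max(A,H),B)$. Each of $A$ and $B$ uses each outside leaf at most once. □

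A **list** of $t$ formulas will stand for their sum, and its **weight** is $2^t$. To **split** a member of a list, apply Lemma 2 and form new lists in which that member is replaced by

- $(A)$ or $(B,F',F'')$, if $\circ$ is $+$;
- $(A)$, $(B,F')$ or $(B,F'')$, if $\circ$ is $\max$.

We drop the first list if $A$ is absent, and omit $B$ if it is absent. The old sum is the maximum of the new sums, and no new list has more leaves than the old one. Since $2+8=2+4+4=10$, a split multiplies the total weight by at most $5$.

For real $s\ge1$, let $M(s)$ be the largest number of pieces of a sum of at most $d$ formulas with affine leaves, each of size at most $s$. By Lemma 1, a list of weight $w$ whose members have size at most $s$ has at most $wM(s)$ pieces.

**Lemma 3.** $M(s)\le s^{\beta d}$.

*Proof.* For $s<2$ the sum is affine, so $M(s)=1$. For $s\ge2$, take a list of at most $d$ formulas of size at most $s$. Its weight is at most $2^d$. Split each original member that is not a leaf, in every list that arises. The resulting lists have total weight at most $2^d5^d$, and their members have size at most $s/2$. By (1), $M(s)\le10^dM(s/2)$, and the claim follows by induction. □

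*Proof of Theorem 1.* Start with the list $(F)$, of weight $2$. In round $j=1,\dots,\lfloor\log_2d\rfloor$, split every member of size greater than $n/2^j$. Such a member is not a leaf, since $n/2^j\ge1$. Each list has at most $n$ leaves, so it contains fewer than $2^j$ such members. After round $j$, all members have size at most $n/2^j$.

At the end, all members have size at most $2n/d$, and the total weight is at most $2\cdot5^{2d-2}\le25^d$. By (1) and Lemma 3,

$$N(F)\le25^d(2n/d)^{\beta d}\le(6n/d)^{\beta d},$$

because $3^\beta>25$. The bound on $K$ follows from (2). □

**Corollary 1.** *Let $E$ have affine dimension $d\le n$.*

1. *With any tie-breaking, the greedy algorithm has zero loss whenever $k\ge(6n/d)^{\beta d}$.*
2. *For fixed $d$, rational data and nonnegative utilities, a partition into $k$ clusters worth at least $(1-1/e)u_k^*$ can be found in polynomial time, with $k$ part of the input.*

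*Proof.* If a partition has more than $|R'|$ clusters, two of them share a best response in $R'$, and merging them costs nothing. No merge has negative cost, so the greedy algorithm also pays nothing. Theorem 1 bounds $|R'|$, which proves the first claim.

For the second, Theorem 1 applies to every subformula, so Algorithm 1 runs in polynomial time. Replacing $R$ by $R'$ changes no cluster's value. The function $Q\mapsto\sum_e\max_{r\in Q}u(e,r)$ on subsets of $R'$, with value zero on the empty set, is monotone and submodular. Greedily adding up to $k$ responses therefore attains a $1-1/e$ fraction of its maximum over sets of size at most $k$ (Nemhauser, Wolsey, and Fisher 1978). That maximum is $u_k^*$. Group the opponents by their best chosen response, and split groups if fewer than $k$ result. Splitting cannot reduce utility. □

A single round of play already requires an exponent of $d$.

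**Theorem 2.** *For $d<n$, $K(n,d,1)\ge\lfloor(n-1)/d\rfloor^d$. Hence $\log K(n,d,1)=\Theta(d\log(n/d))$, uniformly over $n>2d$.*

*Proof.* Let $q=\lfloor(n-1)/d\rfloor$. Chance announces a uniform $i\in\{1,\dots,d\}$. The opponent secretly picks a bit $b$, equal to $1$ with probability $\theta_i$. Our agent names $x\in\{1/q,2/q,\dots,1\}$ and earns $1-(b-x)^2$. It has $1+dq\le n$ sequences. Given $i$, its expected payoff is $1-\theta_i(1-\theta_i)-(\theta_i-x)^2$. The $q^d$ opponents with $\theta\in\{1/q,\dots,1\}^d$ therefore have unique and distinct best responses. □

## 5 Behavioural Parameters

A trait such as a bluffing frequency may be used several times in one hand. The leaves are then nonlinear, and Lemma 1 no longer applies. Theorem 3 shows that the number of clusters remains polynomial. Theorem 4 shows that the exponent must now exceed $d$.

### 5.1 An Upper Bound

**Theorem 3.** *A formula of size at most $n$, whose leaves have degree at most $h$ in $d$ variables, has at most $(2^{10}h)^{d(3\log_2n+1)}$ pieces. Consequently, $K(n,d,h)\le n^{O(d\log(2h))}$.*

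We will count the ways in which at most $d$ gates can be tied. The ties are moved down the tree one level at a time, while those that are already deeper are kept.

By applying Lemma 2 recursively, we may assume that $F$ has depth $D\le3\log_2n$, with the root at depth $0$. Add a small constant $c_v$ to the left input of each max gate $v$. Let $\delta_v(\theta)$ be the left input minus the right input in this perturbed formula. The gate is **tied** at $\theta$ if $\delta_v(\theta)=0$.

A set $U$ of max gates is **closed** if it contains every max gate below any of its members. A **signing** $\sigma:U\to\{+1,-1\}$ selects the left or right input of each gate. Following these selections below $v\in U$ gives a polynomial $\delta_v^\sigma$ of degree at most $h$ in place of $\delta_v$. A point $\theta$ is **consistent** with $\sigma$ if $\sigma_v\delta_v^\sigma(\theta)\ge0$ for all $v\in U$. In that case, induction from the leaves gives $\delta_v(\theta)=\delta_v^\sigma(\theta)$ for all $v\in U$.

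We choose the constants so that the following two properties hold.

**(a)** *For every signing $\sigma$, no $d+1$ of the polynomials $\delta_v^\sigma$ have a common zero.* Each $\delta_v^\sigma$ is a fixed polynomial, plus $c_v$, plus a linear combination of constants from below $v$. For any $d+1$ gates, these offsets form a surjective linear function of $c$, by triangularity. A common zero requires the offsets to lie in the image of a fixed polynomial map $\mathbb R^d\to\mathbb R^{d+1}$, which has measure zero. There are finitely many cases, so almost every $c$ works.

**(b)** *The number of pieces of the unperturbed formula is at most the number of signings of all max gates that have a consistent point.* For each piece, fix a witness and a signing consistent with it. The term selected by this signing is within $2\sum_v|c_v|$ of the unperturbed maximum at the witness. For small $c$, it must be the piece itself.

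For a set $V$ of max gates, let $\overline V$ be the smallest closed set containing it. Let $a(V)$ count the signings of $\overline V$ that have a consistent point at which all of $V$ is tied. In particular, $a(\emptyset)=1$.

The next lemma uses a standard maximal-tie argument (Basu, Pollack, and Roy 2006, Chapter 13). It also uses Milnor's (1964) theorem that the common real zero set of polynomials of degree at most $h$ in $d$ variables has at most $h(2h-1)^{d-1}\le(2h)^d$ connected components.

**Lemma 4.** *Let $U$ be closed and $W\subseteq U$. The number of signings of $U$ that have a consistent point at which all of $W$ is tied is at most*

$$(2h)^d\sum_{W\subseteq V'\subseteq U,\ |V'|\le d}a(V').$$

*Proof.* Fix such a signing $\sigma$, and let $Y$ be the set of its consistent points at which all of $W$ is tied. Choose $y\in Y$ whose set $V'$ of tied gates in $U$ is maximal under inclusion. By (a), $|V'|\le d$. Let $Z$ be the connected component containing $y$ of

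$$\{\theta:\delta_v^\sigma(\theta)=0\text{ for all }v\in V'\}.$$

The set $Z\cap Y$ is nonempty and topologically closed. At each of its points, the inequalities for $U\setminus V'$ are strict, by maximality. It is therefore also open in $Z$, and so $Z\subseteq Y$.

Label $\sigma$ by $V'$, its restriction to $\overline{V'}$, and $Z$. Given $V'$, there are at most $a(V')$ restrictions. Each determines the polynomials above, and so leaves at most $(2h)^d$ choices of $Z$. The label determines $\sigma$, because for $v\in U\setminus V'$ the value $\sigma_v$ is the sign of $\delta_v$ on $Z$. □

Let $\Gamma=2^{10}h$ and $w_j(V)=\prod_{v\in V}4^{\,j-\operatorname{depth}(v)}$.

**Lemma 5.** *Let $0\le j\le D$. If $V$ consists of at most $d$ max gates, all of depth at least $j$, then $a(V)\le\Gamma^{d(D-j)}w_j(V)$.*

*Proof.* We use downward induction on $j$. No gate has depth $D$, so for $j=D$ we have $V=\emptyset$ and both sides equal $1$.

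Let $j<D$. Let $W$ and $U$ consist of the gates of depth greater than $j$ in $V$ and $\overline V$, respectively. Then $U$ is closed, and $\overline V\setminus U=V\setminus W$ has at most $d$ elements. Lemma 4 and the induction hypothesis give

$$\begin{aligned}
a(V)&\le2^d(2h)^d\,\Gamma^{d(D-j-1)}\sum_{W\subseteq V'\subseteq U}w_{j+1}(V')\\
&=(4h)^d\,\Gamma^{d(D-j-1)}\,w_{j+1}(W)\prod_{v\in U\setminus W}\big(1+4^{\,j+1-\operatorname{depth}(v)}\big).
\end{aligned}$$

The set $U$ has at most $d2^l$ gates of depth $j+l$. The product is therefore at most $\exp\big(d\sum_{l\ge1}2^l4^{1-l}\big)=e^{4d}$. Also, $w_{j+1}(W)=4^{|W|}w_j(V)\le4^dw_j(V)$. The claim follows because $16e^4h\le\Gamma$. □

*Proof of Theorem 3.* Apply Lemma 4 with $U$ the set of all max gates and $W=\emptyset$. By (b) and Lemma 5,

$$N(F)\le(2h)^d\,\Gamma^{dD}\prod_{v\in U}\big(1+4^{-\operatorname{depth}(v)}\big)\le(2h)^de^2\,\Gamma^{dD}\le\Gamma^{d(D+1)}.$$

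The bound on $K$ follows from (2). □

### 5.2 A Lower Bound

The zeros of $n$ quadratics cut a line into only $O(n)$ intervals. One might therefore expect $O(n)$ clusters to suffice for one parameter that is used twice per play. Sequential decisions can require polynomially more.

**Theorem 4.** *For $n\ge4d$, $K(n,d,2)\ge\big(n/(8d)\big)^{d\log_23}$. In particular, $K(n,1,2)=\Omega(n^{1.58})$.*

The construction triples the number of pieces while doubling the number of quadratic leaves.

**Lemma 6.** *For each $j\ge0$, there is a one-variable formula $F_j$ with $2^{j+1}-2$ max gates and at least $3^j$ nonconstant pieces. Its leaves are constants and $2^j$ strictly concave quadratics.*

*Proof.* Take $F_0(x)=-x^2$. For real $\mu$ and small $\varepsilon>0$, put $\eta=(1-1/\sqrt2)\varepsilon\mu$ and $\gamma=2(1-\eta^2)$, and let

$$f(\theta)=-(1+\eta)(\theta+1-\varepsilon\mu)^2,\qquad g(\theta)=-(1-\eta)(\theta-1-\varepsilon\mu)^2.$$

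Expanding gives $f+g+\gamma=-(\sqrt2\,\theta-\varepsilon\mu)^2$. Define

$$\Phi_\mu=\max(f,-\gamma)+\max(g+\gamma,0)=\max(f,\ f+g+\gamma,\ g,\ -\gamma).$$

As $\varepsilon\to0$, the four terms tend to $(0,-2,-4,-2)$ at $\theta=-1$, to $(-1,0,-1,-2)$ at $\theta=0$, and to $(-4,-2,0,-2)$ at $\theta=1$. Let $\phi_{\pm1}(x)=\pm1+\varepsilon x$ and $\phi_0(x)=\varepsilon x/\sqrt2$. For $x$ in any fixed bounded interval and sufficiently small $\varepsilon$, it follows that

$$\varepsilon^{-2}\Phi_\mu(\phi_i(x))=-(1-i\eta)(x-\mu)^2,\qquad i\in\{-1,0,1\}.\tag{3}$$

To obtain $F_{j+1}$, replace each quadratic leaf $b-\lambda(x-\mu)^2$ of $F_j$ by $b+\lambda\varepsilon^{-2}\Phi_\mu(\theta)$, using the same $\varepsilon$ throughout. The positive factor and the constant $b$ can be absorbed into the leaves. Each quadratic leaf thus becomes two strictly concave quadratics and two constants, with two new max gates. This gives the stated numbers of leaves and gates.

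Choose a bounded open interval containing a witness for each piece of $F_j$. By (3), on this interval $F_{j+1}\circ\phi_i$ equals $F_j$ with its leaf coefficients perturbed by $O(\varepsilon)$. Near the witness of a nonconstant piece $p$, only perturbations of $p$ can be maximal. Hence $F_{j+1}$ has a piece $P_{i,p}$ such that $P_{i,p}\circ\phi_i=p+O(\varepsilon)$, coefficient by coefficient.

For small $\varepsilon$ and fixed $i$, different pieces $p$ give different $P_{i,p}$. Each $p$ is a strictly concave quadratic, so $P_{i,p}$ is too, and its maximizer is $i+O(\varepsilon)$. Different values of $i$ therefore also give different pieces. The number of nonconstant pieces has at least tripled. □

*Proof of Theorem 4.* Let $j=\lfloor\log_2(n/(4d))\rfloor$. Choose a set $X$ of witnesses for $3^j$ distinct pieces of $F_j$, and change the variable affinely so that $X\subset(0,1)$.

In the game, chance announces a uniform $i\in\{1,\dots,d\}$. The opponent secretly picks two independent bits $b_1,b_2$, each equal to $1$ with probability $\theta_i$. These strategies form a $(d,2)$-family. A publicly visible token then descends from the root of $F_j$. A fair coin moves it at sum gates, and our agent moves it at max gates. If it reaches the leaf $\alpha_0+\alpha_1x+\alpha_2x^2$ after $l$ coin tosses, our agent earns $2^l(\alpha_0+\alpha_1b_1+\alpha_2b_1b_2)$.

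The utilities of the pure strategies are exactly the functions $\frac1d\sum_ip_i(\theta_i)$, where each $p_i$ is a term of $F_j$. Against $\theta\in X^d$, every pure best response takes $p_i$ to be the piece witnessed by $\theta_i$. No two of these opponents share a best response. Our agent has $1+2d(2^{j+1}-2)\le n$ sequences, and $|X^d|=3^{jd}\ge(n/(8d))^{d\log_23}$. □

## 6 Conclusion

A population described by a fixed number of traits can be clustered without loss into polynomially many groups, provided the traits enter with bounded degree. This holds however many decisions the responding agent makes in sequence. For linear traits, the relevant responses can be listed in polynomial time, so the exponential response space no longer prevents the use of coverage algorithms. The bounds say little about populations sampled from the whole strategy space of a large game, as in the Leduc experiments of Bard *et al.*

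Two quantitative questions remain. For fixed $d\ge2$, we locate the exponent of $K(n,d,1)$ only between $d$ and $3.33d$. We also do not know whether the exponent of $K(n,d,h)$ must grow without bound as $h$ increases.
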